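# Bigness of Divisors and Existence of Conserved Polynomials of Linear Loops Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraint-based invariant generation fixes the degree of a polynomial template, solves for its coefficients, and raises the degree after a failure. We show that one cannot in general know when to stop, even if all the constraints are linear. There is a fixed unipotent integer matrix $U$ such that no algorithm decides, given an invertible diagonal rational matrix $D$, whether some non-constant polynomial is preserved by both $U$ and $D$. It is also undecidable whether the ring of preserved polynomials is finitely generated, which is the decision version of Hilbert's fourteenth problem. The same construction gives a fixed smooth projective rational variety on which no algorithm decides whether a given line bundle is big, or whether some positive power of it has a non-zero section. The proofs encode a counter machine in the Tits cone of a reflection group, and realize this cone as the set of degrees of a graded ring.

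**Keywords** Polynomial constraints · invariant generation · undecidability · Hilbert's fourteenth problem · big divisors · Tits cone

## 1 Introduction

Many synthesis problems become tractable once a bound is fixed. Borralleras et al. [2] bound the domains of some unknowns in order to linearize polynomial constraints. They use unsatisfiable cores to choose between enlarging the bounds and stopping. One of their intended applications is the generation of polynomial invariants from templates [20], where there is a second bound, namely the degree of the template. This paper asks whether there is a complete stopping rule for the degree.

We consider the simplest setting. A loop repeatedly applies one of several invertible linear assignments $x:=Ax$, and we look for a *conserved polynomial*, that is, an $f$ with $f(Ax)=f(x)$ for each of them. This is constant-value consecution in [20]. For example, $xz$ is conserved by the two assignments

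$$y:=y+x \qquad\text{and}\qquad (x,y,z):=(2x,\,2y,\,z/2).$$

For each degree, the constraints on the coefficients of $f$ are linear.

Much is known around this question. The Zariski closure of the group generated by the assignments is computable [6]. So is the strongest algebraic invariant of an affine program with given initial states [9]. If the closure is reductive, the ring of conserved polynomials is finitely generated and computable [5]. In general it need not be finitely generated, by Nagata's answer to Hilbert's fourteenth problem [18]; see [7] for the algorithmic theory. Monniaux [14] recently proved undecidability for polyhedral invariants of guarded linear programs. None of these results says whether one can decide if a non-constant conserved polynomial exists.

The corresponding question in geometry asks whether some positive power of a line bundle has a non-zero section. Again each individual power is a matter of linear algebra. We answer both questions negatively. More specifically, we construct:

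- a fixed reflection group for which it is undecidable whether a given three-dimensional rational subspace contains a non-zero rational point of the Tits cone (Theorem 1);
- a fixed smooth projective rational variety with a computable family of line bundles, each of which is either big or has no non-zero section in any positive power, such that the two cases cannot be told apart by an algorithm (Theorem 2);
- a fixed unipotent matrix $U$ with a computable family of diagonal matrices $D$, for which the ring conserved by $U$ and $D$ either consists of the constants or is not finitely generated, such that again the two cases cannot be told apart (Theorem 3).

We know of no earlier undecidability result for these problems. The dimensions involved are fixed but very large.

Several ingredients have precedents. Mukai [17] obtained non-finitely generated invariant rings from infinite Weyl groups. Cantat and Oguiso [3] used involutions that swap the two roots of a quadratic equation to identify movable cones with Tits cones of universal Coxeter groups. Section 3 adapts their involutions to arbitrary graphs, with an extension argument in codimension two that is familiar from cluster algebras [1]. The descent in Lemma 1 is Mozes' numbers game [16]. The use of $2\times2$ matrices as a space of signature $(2,2)$ is standard in anti-de Sitter geometry [12]. Our machine encoding draws on Conway's iterations [4] and on Ruohonen's use of reversible machines for infinite correspondence problems [19]. A related undecidability result, for rational points with height comparisons, is proved in [8] from Hilbert's tenth problem, which we do not use.

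Section 2 defines the cone of a graph, and Section 3 realizes it by a graded ring. Section 4 encodes a machine in a graph. Sections 5 and 6 derive the results on line bundles and on invariant generation, and Section 7 concludes.

## 2 Graphs and Their Cones

**Definition 1 (Graph)** A *graph* has nodes $1,\dots,n$ and $m_{ij}=m_{ji}\ge0$ edges between $i$ and $j$. We require $m_{ii}=0$ and $d_i:=\sum_j m_{ij}\ge2$. The *reflection* $r_i$ of $\mathbb R^n$ replaces the coordinate $v_i$ by

$$2\sum_j m_{ij}v_j-v_i$$

and leaves the others unchanged. Let $W$ be the group generated by the $r_i$, and let $\Omega$ be the orbit of $\mathbf 1=(1,\dots,1)$.

We identify a linear form $\ell$ on $\mathbb R^n$ with its vector of coefficients. In particular, $\mathbf 1$ also denotes the sum of the coordinates.

**Definition 2 (Tits cone)** The *Tits cone* $\mathcal T$ is the set of forms $\ell$ such that, for some $w\in W$, all coefficients of $\ell\circ w$ are non-negative.

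*Example 1* For two nodes joined by two edges, $\Omega$ contains $(1,1),(3,1),(3,11),(41,11)$, and so on. Its directions accumulate at the irrational slopes $2\pm\sqrt3$.

**Lemma 1** *A rational form that is bounded below on $\Omega$ belongs to $\mathcal T$.*

*Proof* Scale $\ell$ to be integral. If $\ell_i<0$, then

$$(\ell\circ r_i)(\mathbf 1)=\ell(\mathbf 1)+(2d_i-2)\ell_i\le\ell(\mathbf 1)-2 .$$

Replace $\ell$ by $\ell\circ r_i$ and repeat. All the values obtained are values of the original form on $\Omega$, so the process stops, and it stops at a form with no negative coefficient. □

For a disjoint union of graphs, $\Omega$ and $\mathcal T$ are the products of those of the parts.

## 3 From Graphs to Graded Rings

We now attach to a graph a system of polynomial constraints in which the coefficients are unknowns too. We work over $\mathbb C$, and all constructions are defined over $\mathbb Q$.

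### 3.1 The Constraints

For each node $i$, let $E_i=\mathbb C^{d_i+2}$, with basis $e_0,\dots,e_{d_i+1}$. The unknowns are vectors $x_i\in E_i$ and the following *coefficients*:

- a linear form $\xi_i$ and a quadratic form $q_i$ on $E_i$, for each node $i$;
- a bilinear form $B_e$ on $E_i\times E_j$, for each edge $e$ between $i$ and $j$.

**Definition 3 (Constraint variety)** Let $Y$ be the variety defined by

$$x_i\ne0,\qquad q_i(x_i)=0,\qquad B_e(x_i,x_j)=0$$

for all nodes and edges. Let $\mathcal A$ be its ring of regular functions.

For fixed vectors, each equation is a non-trivial linear condition on its own block of coefficients. Thus $Y$ is a vector bundle over $\prod_i(E_i\setminus\{0\})$, and it is smooth and irreducible.

The group $G=\prod_i \mathrm{SL}(E_i)$ acts on $Y$ by change of basis. It commutes with the action of the torus of pairs $(\tau,\lambda)\in(\mathbb C^*)^n\times\mathbb C^*$ given by

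$$x_i\mapsto\tau_i\lambda^{-3}x_i,\qquad \xi_i\mapsto\lambda^3\xi_i,\qquad B_e\mapsto\lambda B_e,\qquad q_i\mapsto\lambda^{4d_i-6}q_i. \tag{1}$$

Hence $\mathcal A=\bigoplus\mathcal A_{\ell,\nu}$, where $\mathcal A_{\ell,\nu}$ consists of the functions that get multiplied by $\lambda^\nu\prod_i\tau_i^{\ell_i}$. A superscript $G$ denotes the $G$-invariant part.

### 3.2 Swapping Solutions

If everything but $x_i$ is fixed, the constraints on $x_i$ intersect a projective line with a quadric. One intersection point determines the other, as follows.

Write $q_i(x)=x^Tb\,x$ with $b$ symmetric. Let $\eta_1,\dots,\eta_{d_i}$ be the linear forms $B_e(\cdot,x_j)$ for the edges at $i$. Define a skew matrix $\omega$ by

$$\zeta\,\omega\,\zeta'^T=\det(\eta_1,\dots,\eta_{d_i},\zeta,\zeta')\qquad(\zeta,\zeta'\in E_i^*).$$

Neither $b$ nor $\omega$ involves $x_i$.

**Lemma 2** *There is a unique regular map $x_i':Y\to E_i$ such that*

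$$x_i\,x_i'^T+x_i'\,x_i^T=2\,\omega\,b\,\omega^T. \tag{2}$$

*Replacing $x_i$ by $x_i'$ is an involution $\varphi_i$ of the open set $Y_i=\{x_i'\ne0\}$. The complement of $Y_i$ has codimension at least two.*

*Proof* We drop the index $i$. Since $x\ne0$, equation (2) has at most one solution $x'$. It therefore suffices to construct $x'$ locally.

Locally we can choose a form $\theta$, regular in $x$, with $\theta(x)=1$. Define a vector $y$ by $\zeta(y)=\det(\eta_1,\dots,\eta_d,\theta,\zeta)$. Then $\eta_k(y)=0$ for all $k$. The determinant defining $\omega$ vanishes when $\zeta(x)=\zeta'(x)=0$, because all its rows then annihilate $x$. Expanding $\zeta$ and $\zeta'$ along $\theta$ gives $\omega=xy^T-yx^T$. Put

$$x'=q(y)\,x-2\,(x^Tb\,y)\,y .$$

Using $q(x)=0$, direct expansion gives (2) and $q(x')=0$. Also $\eta_k(x')=0$ for all $k$. So $\varphi_i$ maps $Y_i$ into $Y$. The right side of (2) is the same at the image point, so the partner of $x'$ is $x$. Hence $\varphi_i$ is an involution of $Y_i$.

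For the codimension, fix all the vectors and let the coefficients vary. The tuple $(\eta_1,\dots,\eta_d)$ is a surjective linear image of the $B_e$ in the $d$-th power of the $(d+1)$-dimensional space $x^\perp$. Linearly dependent tuples have codimension two. For an independent tuple we have $\omega\ne0$, so $x$ and $y$ are independent. Then $x'=0$ means $q(y)=x^Tb\,y=0$. These are two independent linear conditions on $q$, in addition to $q(x)=0$. □

**Lemma 3** *Composition with $\varphi_i$ is an automorphism of $\mathcal A$. It commutes with $G$ and maps $\mathcal A_{\ell,\nu}$ onto $\mathcal A_{\ell\circ r_i,\nu}$.*

*Proof* On a smooth variety, regular functions extend uniquely across closed sets of codimension at least two. So $\mathcal A$ is also the ring of regular functions of $Y_i$, on which $\varphi_i$ acts. Equation (2) is $G$-equivariant. It also shows that (1) multiplies $x_i'$ by

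$$(\tau_i\lambda^{-3})^{-1}\prod_j(\tau_j\lambda^{-3})^{2m_{ij}}\cdot\lambda^{2d_i}\lambda^{4d_i-6}
=\Big(\tau_i^{-1}\prod_j\tau_j^{2m_{ij}}\Big)\lambda^{-3}.$$

This gives the claim on degrees. □

### 3.3 The Degrees That Occur

**Lemma 4** *For $\ell\in\mathbb Z^n$ the following are equivalent:*

1. $\ell\in\mathcal T$;
2. $\mathcal A^G_{\ell,0}\ne0$;
3. *$\mathcal A_{\ell,\nu}\ne0$ for some $\nu$;*
4. *$\ell\ge0$ on $\Omega$.*

*Moreover, $\mathcal A_{0,0}^G=\mathbb C$, and all vectors of $\Omega$ have non-negative coordinates.*

*Proof* Taking all $\tau_i=\lambda^3$ in (1) fixes the vectors and scales every coefficient with a positive weight. A function in $\mathcal A_{\ell,\nu}$ is a polynomial on each fibre of $Y$, of weighted degree $\nu+3\ell(\mathbf 1)$. If the function is non-zero, this number is non-negative. By Lemma 3,

$$\mathcal A_{\ell,\nu}\ne0\quad\Longrightarrow\quad \nu+3\ell(v)\ge0\ \text{ for all }v\in\Omega .$$

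Thus 2 implies 4. By Lemma 1, each of 3 and 4 implies 1. Clearly 2 implies 3.

If $\ell$ has non-negative coefficients, then $\prod_i\xi_i(x_i)^{\ell_i}$ is a non-zero element of $\mathcal A^G_{\ell,0}$. By Lemma 3, it follows that 1 implies 2.

A function in $\mathcal A^G_{0,0}$ has weighted degree zero, so it depends only on the vectors. It is constant because $G$ is transitive on them. The last claim is condition 4 for the coordinate forms. □

## 4 From Counter Machines to Graphs

The plan is to write a run of a machine as the expansion of a real number. Reflections acting on pairs of real numbers will check each step against the next one.

### 4.1 Residue Machines

A counter machine has instructions that lead from one state to another. Each instruction increments a counter, decrements a positive counter, tests a counter for zero, tests it for positivity, or does nothing. The machine halts when no instruction applies.

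The machine is *deterministic and reversible* if any two instructions with the same source state, or with the same target state, are the two tests of one counter. Morita [15] showed that every deterministic counter machine can be simulated by such a machine. Together with Minsky's theorem [13], this gives a fixed deterministic reversible machine $\mathcal M$ with an undecidable halting problem.

**Definition 4 (Residue machine)** A *residue machine* consists of an odd integer $p\ge3$ and a partial map $\rho$ from $\mathbb Z/p$ to positive fractions with odd numerator and denominator. Its *run* from $y_0$ is given by

$$\sigma_k=y_0+\dots+y_k,\qquad y_{k+1}=\rho(\sigma_k)\,y_k .$$

The run stops at step $k$ if $\rho(\sigma_k)$ is undefined.

**Lemma 5** *There is a residue machine, together with a computable coding of the configurations of $\mathcal M$ by positive integers, with the following property. The run from a code consists of integers, and it stops if and only if $\mathcal M$ halts from that configuration.*

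*Proof* Number the instructions $3,4,\dots$ and take a prime $p_0$ larger than all these numbers. Assign distinct primes congruent to $1$ modulo $p_0$ to the states and counters, and let $p_1$ be their product.

The code $y$ of a configuration is the prime of its state times the primes of the counters raised to their values. Thus $y\equiv1\pmod{p_0}$, and instruction $i$ multiplies the code by a fixed fraction $\theta_i$. The class of $y$ modulo $p_1$ determines the state and which counters are zero. So it determines the applicable instruction $\mathrm{next}(y)$, if there is one. By reversibility, it also determines the only instruction $\mathrm{prev}(y)$ that can have led to $y$.

Put $p=p_1p_0$ and write residues as pairs, modulo $p_1$ and $p_0$. Choose odd positive integers

$$u_i\equiv(-1,\,i-1),\qquad v_i\equiv(1,\,2-i),\qquad w\equiv(-1,\,-2).$$

Define $\rho$ as follows, wherever the right side makes sense:

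$$\rho(y,1)=u_{\mathrm{next}(y)},\qquad \rho(0,i)=\theta_iv_i/u_i,\qquad \rho(y,2)=w/v_{\mathrm{prev}(y)},\qquad \rho(0,0)=1/w .$$

Suppose that the current value is a code $y$ and the current sum is $(y,1)$, as at the start. If no instruction applies, the run stops. If instruction $i$ leads to $y'$, the next four values are

$$u_iy,\quad v_iy',\quad wy',\quad y',$$

and the sums are $(0,i)$, $(y',2)$, $(0,0)$, $(y',1)$. The claim follows by induction. □

We fix this residue machine. An *input* is a code $y_0$.

### 4.2 Words and Intervals

A matrix $g$ acts on the real projective line as a Möbius map, and we write $j(g,x)=g_{21}x+g_{22}$. Consider three *letters* in $\mathrm{SL}_2(\mathbb Z)$, each with an interval:

$$s=\begin{pmatrix}18&-65\\5&-18\end{pmatrix},\qquad t=\begin{pmatrix}18&65\\-5&-18\end{pmatrix},\qquad o=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

$$I_s=[3,4],\qquad I_t=[-4,-3],\qquad I_o=[-1,1].$$

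As a Möbius map, each letter $u$ is an involution and sends the complement of $I_u$ into $I_u$. On the intervals of the other two letters we have $|j(u,x)|\ge2$.

A word is *reduced* if adjacent letters differ. For a reduced word $F=u_1\cdots u_k$, put $I_F=u_1\cdots u_{k-1}(I_{u_k})$. The following facts follow by induction on $k$.

- Extending a word gives a subinterval, and two words have disjoint intervals if neither is a prefix of the other.
- $F$ maps every point outside $I_{u_k}$ into $I_F$.
- $I_F$ has length at most $2\cdot4^{1-k}$, and its rational points have denominator at least $2^{k-1}$.

For the last fact, note that $g\in\mathrm{SL}_2(\mathbb Z)$ has derivative $j(g,x)^{-2}$ and multiplies the denominator of $x$ by $|j(g,x)|$. Consequently the prefixes of an infinite reduced word have intervals that shrink to an irrational number.

We shall use the matrices

$$\kappa=\begin{pmatrix}0&13\\1&0\end{pmatrix},\qquad a=st=649\,I+180\,\kappa,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

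The matrix $a$ has positive eigenvalues and fixed points $\pm\sqrt{13}$, and $a^{-1}=ts$. As a Möbius map, $J=oM$, where $M(x)=-x$. We have $MaM=a^{-1}$ and $MoM=o$. Identities between words are understood up to sign.

Let $\delta_k$ be the word $sts\cdots$ of length $k$. For a residue $c$ with $|c|<p/2$, let $\delta(c)$ be $\delta_{2c}$ if $c\ge0$, and $\delta_{-2c-1}$ if $c<0$. Then $\delta(c)$ equals $a^c$ or $ta^c$, and these words are exactly $\delta_0,\dots,\delta_{p-1}$.

**Definition 5 (Rules)** The *rules* are the following pairs of words, each with a *home* interval. The last two rows are included for every $c$ at which $\rho$ is defined, with $\rho(c)=f/e$ in lowest terms.

| Rule | Home |
|---|---|
| $(t,\ t)$ | $I_t$ |
| $(\delta_p,\ \delta_p)$ | $I_{\delta_p}$ |
| $(\delta(c)\,o\,t,\ \ \delta(c)\,o\,t)$ | $I_{\delta(c)ot}$ |
| $(\delta(c)\,o\,\delta_e,\ \ \delta(c)\,o\,\delta_f)$ | $I_{\delta(c)os}$ |

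The homes are pairwise disjoint, and the intervals of both words of a rule lie in its home. If $\rho(c)$ is undefined, then $I_{\delta(c)o}$ is disjoint from all homes.

Since $p$, $e$ and $f$ are odd, every rule has the form $(Pu,P'u)$ with $u\in\{s,t\}$. It gives a pair of involutions $(PuP^{-1},P'uP'^{-1})$. Let $\Pi\subseteq\mathrm{PSL}_2(\mathbb Z)^2$ be the group generated by these pairs.

For odd $e$, the word $\delta_e$ gives the involution $a^et$. Hence $\Pi$ contains $(t,t)$ and $(a^p,a^p)$. For every integer $h\equiv c\pmod p$ it follows that

$$(a^h,a^h)\in\Pi\cdot(\delta(c),\delta(c)). \tag{3}$$

If moreover $\rho(c)=f/e$, the last two rules and (3) give

$$(a^h\,o\,a^e\,o\,a^{-h},\ \ a^h\,o\,a^f\,o\,a^{-h})\in\Pi. \tag{4}$$

### 4.3 The Graph of the Machine

On real $2\times2$ matrices we use the symmetric bilinear form

$$\langle X,X'\rangle=-\operatorname{tr}(X\operatorname{adj}X'),$$

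so that $\langle X,X\rangle=-2\det X$. Multiplying both arguments by $g$, on the left or on the right, multiplies the form by $\det g$. Put

$$N(x,x')=\binom x1\,(1,\ -x').$$

Direct computation gives, for $g,g'\in\mathrm{SL}_2(\mathbb R)$,

$$\langle N(x,x'),N(z,z')\rangle=-(x-z)(x'-z'), \tag{5}$$

$$g\,N(x,x')\,g'^{-1}=j(g,x)\,j(g',x')\,N(gx,g'x'). \tag{6}$$

We attach two matrices $R_1,R_2$ to each of $s$ and $t$:

$$s:\ \begin{pmatrix}10&-33\\3&-10\end{pmatrix},\ \begin{pmatrix}15&-56\\4&-15\end{pmatrix};
\qquad t:\ \begin{pmatrix}-10&-33\\3&10\end{pmatrix},\ \begin{pmatrix}-15&-56\\4&15\end{pmatrix}.$$

They have trace $0$ and determinant $-1$, and $R_1R_2$ is the letter $u$ to which they are attached. Each is a positive multiple of $N(b,b')+N(b',b)$ with $b,b'\in I_u$. For $s$, the pairs $\{b,b'\}$ are $\{3,\frac{11}3\}$ and $\{\frac72,4\}$, and for $t$ they are their negatives.

A rule $(Pu,P'u)$ gives two *roots*, $\pm PR_1P'^{-1}$ and $\pm PR_2P'^{-1}$. The functions $j(P,\cdot)$ and $j(P',\cdot)$ have constant sign on $I_u$. By (6), we can therefore choose the signs so that

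> (∗) each root is a positive combination of two matrices $N(x,x')$ with $x$ and $x'$ in the home of its rule.

In particular, every root has a positive lower left entry. List all roots as $\alpha_1,\alpha_2,\dots$ and put $\pi(v)=\sum_i v_i\alpha_i$.

**Lemma 6** *The numbers $m_{ij}=-\frac12\langle\alpha_i,\alpha_j\rangle$, for $i\ne j$, define a graph $\Gamma_1$. Let $W_1$ be its group, and let $(g,g')\in\Pi$.*

1. *For some $w\in W_1$ and a fixed sign, $\pi(wv)=\pm\,g\,\pi(v)\,g'^{-1}$ for all $v$.*
2. *Suppose that $x$ and $x'$ lie in a common interval disjoint from all homes. Then for some $w\in W_1$, the form $v\mapsto-\langle\pi(wv),N(gx,g'x')\rangle$ has strictly positive coefficients.*

*Proof* We have $\langle\alpha_i,\alpha_i\rangle=2$, and the two roots of one rule are orthogonal. Roots of different rules have negative product, by (5) and (∗). Modulo $2$, all the letters and all the matrices $R_1,R_2$ are $I$ or $J$. So the same holds for the roots, and their products are even. As there are at least two rules, we obtain a graph.

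Under $\pi$, the reflection $r_i$ corresponds to the isometry

$$X\mapsto X-\langle X,\alpha_i\rangle\alpha_i=\alpha_i\operatorname{adj}(X)\,\alpha_i .$$

Composing these isometries for the two roots $\alpha,\alpha'$ of a rule gives

$$X\mapsto X-\langle X,\alpha\rangle\alpha-\langle X,\alpha'\rangle\alpha'=(PuP^{-1})\,X\,(P'uP'^{-1})^{-1}. \tag{7}$$

This proves 1.

For 2, write $(g,g')$ as a product of generators, with no generator repeated consecutively. Suppose that two points $z,z'$ lie in an interval disjoint from the home of a rule. By (5) and (∗), $N(z,z')$ has negative product with both roots of that rule. So (7) maps it to a matrix with positive lower left entry. By (6), this matrix is a positive multiple of $N(z_1,z_1')$, where $z_1,z_1'$ are the images of $z,z'$ under the two involutions. Both images lie in the home of the rule, and the argument can be repeated with the next generator.

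Thus the isometry corresponding to some $w$ maps $N(x,x')$ to a positive multiple of $N(gx,g'x')$. The form in the statement is then a positive multiple of $-\langle\pi(v),N(x,x')\rangle$. Its coefficients are positive by (5) and (∗). □

### 4.4 Following a Run

The graph $\Gamma_1$ does not depend on the input. The input enters through

$$E=a^{y_0}J,\qquad Z=I_{a^{y_0}ot}=a^{y_0}\big[\tfrac14,\tfrac13\big]\subset(-\sqrt{13},\sqrt{13}).$$

Write $N_z=N(z,z)$. For every $z\in Z$,

$$N_zE\ \text{ is a negative multiple of }\ N(z,E^{-1}z). \tag{8}$$

Indeed, put $u=a^{-y_0}z>0$. Then $(1,-z)\,a^{y_0}=j(a^{-y_0},z)\,(1,-u)$. The factor is positive, because $(z,1)^T$ is a positive combination of the eigenvectors $(\pm\sqrt{13},1)^T$ of $a$. Finally, $(1,-u)J=-u\,(1,-1/u)$ and $1/u=E^{-1}z$.

Along the run, define the reduced words

$$F_k=\prod_{i<k}a^{y_i}\,o\,a^{-y_i}\,o,\qquad F_k'=\prod_{i<k}a^{y_i}\,o\,a^{-y_{i+1}}\,o .$$

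Put $g_k=F_ka^{-\sigma_{k-1}}$ and $g_k'=F_k'a^{-\sigma_{k-1}}$, where $\sigma_{-1}=0$. As long as $y_k$ is defined,

$$EF_k'=F_k\,a^{y_k}J\qquad\text{and}\qquad(g_k,g_k')\in\Pi. \tag{9}$$

The first statement follows by induction from the identities for $J$ and $M$. For the second, $(g_{k+1},g_{k+1}')$ is $(g_k,g_k')$ multiplied by

$$(a^{\sigma_k}\,o\,a^{-y_k}\,o\,a^{-\sigma_k},\ \ a^{\sigma_k}\,o\,a^{-y_{k+1}}\,o\,a^{-\sigma_k}).$$

This is a power of (4), since $y_{k+1}=y_kf/e$ is an integer and hence $e$ divides $y_k$.

**Lemma 7** *If the run stops, there are $z\in Z$ and $w\in W_1$ such that the form $v\mapsto\langle\pi(wv),N_zE\rangle$ has strictly positive coefficients.*

*Proof* Suppose that the run stops at step $k$, and let $c$ be the residue of $\sigma_k$. The word $F_{k+1}$ is still defined. Put $z=F_{k+1}(\infty)\in Z$. By (9),

$$z=g_k\,a^{\sigma_k}\,o\,a^{-y_k}\,o\,(\infty),\qquad E^{-1}z=g_k'\,a^{\sigma_k}\,o\,(\infty).$$

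By (3), the pair $(z,E^{-1}z)$ is therefore in the $\Pi$-orbit of

$$\big(\delta(c)\,o\,a^{-y_k}\,o\,(\infty),\ \ \delta(c)\,o\,(\infty)\big).$$

Both of these points lie in $I_{\delta(c)o}$, which is disjoint from all homes. Apply Lemma 6(2) and (8). □

Let $\Omega_1$ be the orbit of $\mathbf 1$ for $\Gamma_1$.

**Lemma 8** *If the run is infinite, there is an irrational $z\in Z$ such that $-N_zE$ is a limit of positive multiples of elements of $\pi(\Omega_1)$.*

*Proof* The intervals $I_{F_k}$ shrink to an irrational number $z\in Z$, and the intervals $I_{F_k'}$ shrink to a number $z'$. By (9), $EF_k'(\infty)=F_ka^{y_k}(0)\in I_{F_k}$ for $k\ge1$. Hence $Ez'=z$.

The reduced word $g_k$ extends $F_k$, so $g_k(x)\to z$ for every $x$ outside $I_s\cup I_t\cup I_o$. Along a subsequence, $g_k/\|g_k\|$ therefore tends to a matrix of rank one whose image is spanned by $(z,1)^T$. Likewise $g_k'^{-1}/\|g_k'\|=\operatorname{adj}(g_k')/\|g_k'\|$ tends to a matrix of rank one whose kernel is spanned by $(z',1)^T$. Thus

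$$\frac{g_k\,X\,g_k'^{-1}}{\|g_k\|\,\|g_k'\|}\ \longrightarrow\ \operatorname{tr}(XK)\,N(z,z')$$

for all $X$, where $K$ is a fixed matrix of rank one.

We claim that $\operatorname{tr}(\pi(v)K)\ne0$ for some $v\in\Omega_1$. The vectors $r_i\mathbf 1-\mathbf 1$ are non-zero multiples of the unit vectors, so $\pi(\Omega_1)$ has the same span as the roots. The roots of the first two rules have trace zero. Within the trace-zero matrices, they span the orthogonal complements of $t$ and of $a^pt$, which are different planes. Hence they span all trace-zero matrices. Since $K$ is not scalar, the claim follows.

By Lemma 6(1) and (9), some non-zero multiple of $N(z,z')$ is now a limit of positive multiples of elements of $\pi(\Omega_1)$. These elements have non-negative lower left entry, by Lemma 4 and (∗). So the multiple is positive, and (8) concludes the proof. □

### 4.5 Adding a Round Cone

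Let $\mathfrak s$ be the space of real trace-zero matrices. For $S\in\mathfrak s$, the function $Q_S(u)=-\langle S,N_u\rangle$ is a polynomial of degree at most two, and it determines $S$. For example, $Q_{N_z}(u)=(u-z)^2$. Put

$$\mathcal P=\{S\in\mathfrak s: Q_S\ge0\text{ on }\mathbb R\}.$$

This is a round three-dimensional cone, invariant under conjugation by $\mathrm{SL}_2(\mathbb R)$. It is the closed convex cone generated by the $N_z$. By (5), any two of its elements have non-positive product.

Let $\Gamma_2$ be the triangle with single edges, with orbit $\Omega_2$. Let $\pi_2$ map the three unit vectors to

$$\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&-2\\0&-1\end{pmatrix},\qquad\begin{pmatrix}1&0\\2&-1\end{pmatrix}.$$

These matrices form a basis of $\mathfrak s$. They have self-products $2$ and mutual products $-2$.

**Lemma 9** *For rational $S\in\mathfrak s$, the form $-\langle\pi_2(\cdot),S\rangle$ is in the Tits cone of $\Gamma_2$ if and only if $S\in\mathcal P$.*

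*Proof* As in Lemma 6, the reflections of $\Gamma_2$ act on $\mathfrak s$ by $X\mapsto-\alpha X\alpha^{-1}$, for the three matrices $\alpha$ above. On $Q_X$, viewed as a binary form, this is substitution by $\alpha$. The three matrices are the reflections in the sides of the ideal triangle $0,1,\infty$. They generate the congruence subgroup of level two of $\mathrm{PGL}_2(\mathbb Z)$.

Since $Q_{\pi_2(\mathbf 1)}=2u^2-2u+2$ is positive definite, $\pi_2(\Omega_2)\subseteq\mathcal P$. For each rational $z$, the congruence subgroup contains a parabolic element fixing $z$. Substituting its powers into a definite form and rescaling gives $(u-z)^2$ in the limit. So the closed convex cone generated by $\pi_2(\Omega_2)$ is $\mathcal P$. The result follows from Lemma 4. □

Let $\Gamma$ be the disjoint union of $\Gamma_1$ and $\Gamma_2$. From now on, $n$ and $\mathcal T$ refer to $\Gamma$.

Every $S\in\mathfrak s$ can be written uniquely as $S=\gamma\kappa+R$, with $R$ in the plane spanned by $s$ and $t$. This plane consists of the matrices that anticommute with $\kappa$. Hence

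$$\hat S:=\gamma\kappa+Ra^{-y_0}=a^{y_0/2}\,S\,a^{-y_0/2}.$$

So $S\mapsto\hat S$ is a rational linear automorphism of $\mathfrak s$ that preserves $\mathcal P$. Let $S_z$ be the preimage of $N_z$. Define a linear form for $\Gamma$ by

$$\ell_S=\big(\ \langle\pi(\cdot),\hat SE\rangle,\ \ -\langle\pi_2(\cdot),S\rangle\ \big).$$

The map $S\mapsto\ell_S$ is linear and injective. Since $\hat SE=(\gamma\kappa a^{y_0}+R)J$, the forms $\ell_\kappa,\ell_s,\ell_t$ are integral, and only $\ell_\kappa$ depends on the input.

**Theorem 1** *For every input, the following statements hold for rational $S\in\mathfrak s$.*

1. *If $\ell_S\in\mathcal T$, then $S\in\mathcal P$.*
2. *If the run is infinite and $\ell_S\in\mathcal T$, then $S=0$.*
3. *If the run stops, there are $z\in Z$ and a neighbourhood $\mathcal U$ of $S_z$ such that $\ell_S\in\mathcal T$ for all $S\in\mathcal U\cap\mathcal P$. If such an $S$ is interior to $\mathcal P$, then $h\ell_S-\mathbf 1\in\mathcal T$ for all sufficiently large rational $h$.*

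*In particular, it is undecidable whether the span of $\ell_\kappa,\ell_s,\ell_t$ contains a non-zero rational point of $\mathcal T$.*

*Proof* Statement 1 follows from Lemma 9.

For 2, the first component of $\ell_S$ is non-negative on $\Omega_1$ by Lemma 4. With $z$ as in Lemma 8, and using $\det E=-1$, we get

$$0\le\langle-N_zE,\hat SE\rangle=\langle N_z,\hat S\rangle=-Q_{\hat S}(z).$$

By 1, the polynomial $Q_{\hat S}$ is non-negative on $\mathbb R$. So $z$ is a double root of it. This polynomial has rational coefficients and degree at most two, while $z$ is irrational. Hence $Q_{\hat S}=0$, and $S=0$.

For 3, take $z$ and $w$ from Lemma 7. For all $S$ in a neighbourhood $\mathcal U$ of $S_z$, the first component of $\ell_S$ has strictly positive coefficients after composition with $w$. The same is then true of $h\ell_S-\mathbf 1$ for large $h$. For the second component we apply Lemma 9. On $\Gamma_2$, the form $\mathbf 1$ equals $-\langle\pi_2(\cdot),S_0\rangle$ for some rational $S_0$. If $S$ is interior to $\mathcal P$, then $hS-S_0\in\mathcal P$ for large $h$.

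The final statement follows from 2, 3 and Lemma 5. □

## 5 Undecidability of Bigness

We use Kodaira's characterization of bigness [10, Corollary 2.2.7]: a line bundle on a projective variety is *big* if and only if, as a $\mathbb Q$-divisor, it is the sum of an ample and an effective one. In particular, some positive power of a big line bundle has a non-zero section.

**Theorem 2** *There is a smooth projective rational variety $X$ over $\mathbb Q$ with the following property. From each input one can compute a class $L\in\operatorname{Pic}X\cong\mathbb Z^{n+2}$ such that:*

- *if the run stops, then $L$ is big;*
- *if the run is infinite, then $H^0(X,L^{\otimes r})=0$ for every $r\ge1$.*

*Hence on this fixed variety it is undecidable whether a line bundle is big, and whether some positive power of it has a non-zero section.*

*Proof* Let $Y$ be the constraint variety of $\Gamma$. Its equations define a subvariety

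$$X_0\subseteq\prod_i\mathbb P(E_i)\times\mathbb P(\text{coefficients}),$$

which is a projective bundle over $\prod_i\mathbb P(E_i)$. Let $\mathcal O(\ell,k)$ be the restrictions of the standard line bundles. Then $\mathcal O(\mathbf 1,1)$ is ample.

The zero section of $Y$ has codimension at least two. So the sections of $\mathcal O(\ell,k)$ are the elements of $\mathcal A$ of degree $\ell$ in the vectors and of total degree $k$ in the coefficients. Lemma 4 gives two facts.

(a) If $\mathcal O(\ell,k)$ has a non-zero section, then $\ell\in\mathcal T$.

(b) If $\ell\in\mathcal T$ and $k\ge3\ell(\mathbf 1)$, then $\mathcal O(\ell,k)$ has a non-zero section.

For (b), a non-zero element of $\mathcal A_{\ell,0}$ has weighted degree $3\ell(\mathbf 1)$ in the coefficients, and all weights are at least one. Take a non-zero component that is homogeneous for the total degree, and multiply it by a suitable power of a coordinate of $\xi_1$.

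Put $u_0=\ell_s$, $u_1=\ell_t$ and $u_2=\ell_{-s-t}$, and let

$$\varpi:\ X=\mathbb P\big(\mathcal O(u_0,0)\oplus\mathcal O(u_1,0)\oplus\mathcal O(u_2,0)\big)\longrightarrow X_0 .$$

We use the convention that $\varpi_*\mathcal O_X(1)$ is the displayed sum. The variety $X$ is smooth, projective and rational, and it does not depend on the input.

Let $\Delta$ be the triangle with vertices $s$, $t$ and $-s-t$. It has $0$ in its interior. For $z\in Z$ we can write

$$S_z=\gamma(z)\,(\kappa+R(z)),\qquad \gamma(z)=\frac{\langle N_z,\kappa\rangle}{\langle\kappa,\kappa\rangle}=\frac{13-z^2}{26}>0 .$$

Here $R(z)$ is an explicit rational function with no pole on the compact interval $Z$. Compute an integer $m\ge1$ such that $R(z)$ is interior to $m\Delta$ for all $z\in Z$. Compute an integer $k$ with $k\ge3\ell_{\kappa+R}(\mathbf 1)$ for all $R\in m\Delta$. Define

$$L=\mathcal O_X(m)\otimes\varpi^*\mathcal O(\ell_\kappa,k).$$

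Suppose that the run is infinite. We have

$$H^0(X,L^{\otimes r})=\bigoplus_{\substack{\mu_0+\mu_1+\mu_2=rm\\ \mu_j\ge0}}H^0\Big(X_0,\ \mathcal O\big(r\ell_\kappa+\textstyle\sum_j\mu_ju_j,\ rk\big)\Big).$$

Each form occurring here is $\ell_S$ for an $S$ whose $\kappa$-coefficient is $r\ne0$. By (a) and Theorem 1(2), all the summands vanish.

Suppose that the run stops. In Theorem 1(3), choose a rational $S$ interior to $\mathcal P$ and close to $S_z$, and rescale it to $\kappa+R$. Then $R$ is interior to $m\Delta$. So

$$\ell:=\ell_{\kappa+R}=\ell_\kappa+\sum_j\mu_ju_j$$

for positive rationals $\mu_j$ with sum $m$. For a large and sufficiently divisible integer $h$, the form $h\ell-\mathbf 1$ is integral and lies in $\mathcal T$. By (b), $\mathcal O(h\ell-\mathbf 1,hk-1)$ has a non-zero section. Therefore the class $(\ell,k)$ on $X_0$ is $A+C$, with $A$ ample and $C$ effective.

The three summands defining $X$ give effective divisors $T_j$ of class $\mathcal O_X(1)-\varpi^*(u_j,0)$, which are ample relative to $\varpi$. As $\mathbb Q$-divisors,

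$$L=\sum_j\mu_jT_j+\varpi^*A+\varpi^*C .$$

For small rational $\varepsilon>0$, the class $\varepsilon T_0+\varpi^*A$ is ample, and what remains of $L$ is effective. Hence $L$ is big. □

The use of a split projective bundle to turn several classes into one follows Cutkosky's construction [10, Section 2.3.B].

## 6 Application to Invariant Generation

For square matrices $A,B$ of the same size, let $\mathrm{Inv}(A,B)$ be the ring of complex polynomials $f$ with $f(Ax)=f(Bx)=f(x)$. These are the conserved polynomials of the loop

$$\textbf{while } (*)\ \textbf{ do }\ \ x:=Ax\ \textbf{ or }\ x:=Bx .$$

For rational matrices, $\mathrm{Inv}(A,B)$ is spanned by polynomials with rational coefficients. The choice of coefficient field is therefore immaterial below.

**Theorem 3** *There is a triangular unipotent integer matrix $U$ with the following property. From each input one can compute an invertible diagonal rational matrix $D$ of the same size such that:*

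- *if the run is infinite, then $\mathrm{Inv}(U,D)=\mathbb C$;*
- *if the run stops, then $\mathrm{Inv}(U,D)$ is not finitely generated.*

*Proof* Let $V$ be the fibre of $Y$ over the point where all $x_i=e_0$. This is a coordinate subspace of the space of coefficients, and its coordinates will be the program variables.

Let $H\subseteq G$ be the stabilizer of that point. It is a connected group acting linearly on $V$. Since $G$ is transitive on the base of $Y$, we have $Y=G\times^HV$. So restriction to $V$ is an isomorphism

$$\mathcal A^G\cong\mathbb C[V]^H .$$

The action of $(\tau,\lambda)$ in (1) does not preserve $V$. We correct it by the element of $G$ with components $\mathrm{diag}(\tau_i^{-1}\lambda^3,\tau_i\lambda^{-3},1,\dots,1)$. This gives a diagonal action of the torus on $V$. Under the isomorphism, its weight spaces in $\mathbb C[V]^H$ are the spaces $\mathcal A^G_{\ell,\nu}$.

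The torus $T_H$ of diagonal matrices in $H$ also acts diagonally on $V$. Thus every monomial on $V$ has a weight $(\chi,\ell,\nu)$, where $\chi$ is a character of $T_H$.

*The matrix $D$.* Let $\Lambda$ be the lattice of integral forms in the span of $\ell_\kappa,\ell_s,\ell_t$. Compute integer linear functions $\phi_1,\dots,\phi_h$ on the lattice of weights whose common kernel is $\{0\}\times\Lambda\times\{0\}$. Choose distinct primes $p_1,\dots,p_h$. Let $D$ multiply each coordinate of weight $\beta$ by $\prod_jp_j^{\phi_j(\beta)}$. By unique factorization, a polynomial is conserved by $D$ exactly when all its monomials have weights in that kernel.

*The matrix $U$.* For each node $i$ and $0\le k\le d_i$, consider the elementary matrix that sends $e_{k+1}\in E_i$ to $e_k$. It lies in the Lie algebra of $H$, so it acts on $V$ by an integer matrix $\partial_{i,k}$. Put $\partial=\sum_{i,k}\partial_{i,k}$. This matrix is strictly triangular for a suitable order of the coordinates. Let

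$$U=\exp\big((\dim V)!\,\partial\big).$$

This is a unipotent integer matrix that comes from an element of $H$, and it does not depend on the input.

We claim that

$$\mathrm{Inv}(U,D)\cong\bigoplus_{\ell\in\Lambda}\mathcal A^G_{\ell,0}. \tag{10}$$

The right side is conserved by construction. Conversely, let $f\in\mathrm{Inv}(U,D)$. Then $f$ is $T_H$-invariant. The polynomial $f(\exp(u\partial)x)-f(x)$ vanishes for infinitely many values of $u$, so the derivation induced by $\partial$ annihilates $f$.

The terms $\partial_{i,k}f$ have pairwise different weights under $T_H$. Indeed, write the $i$-th component of $T_H$ as $\mathrm{diag}(1,c_1,\dots,c_{d_i+1})$ with $\prod_k c_k=1$. The characters in question are $c_1^{-1}$ and $c_k/c_{k+1}$ for $1\le k\le d_i$. They are distinct and non-trivial. Hence every $\partial_{i,k}$ annihilates $f$.

It follows that $f$ is fixed by the upper triangular subgroup of $H$, which is a Borel subgroup. The orbit map of $f$ then factors through a connected complete variety and takes values in a finite-dimensional vector space. So it is constant, and $f$ is fixed by $H$. The weights $(\ell,\nu)$ of $f$ lie in $\Lambda\times\{0\}$, which proves (10).

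By Lemma 4, the degrees that occur in (10) are exactly the elements of $\Lambda\cap\mathcal T$. If the run is infinite, Theorem 1(2) leaves only $\mathcal A^G_{0,0}=\mathbb C$.

Suppose that the run stops, and identify each degree $\ell_S$ with $S$. By Theorem 1(1), all degrees lie in $\mathcal P$. Rational rays are dense in the boundary of $\mathcal P$, and $S_z$ is a non-zero point of this boundary. By Theorem 1(3), infinitely many boundary rays of $\mathcal P$ contain a degree. Each of them is an extreme ray of the cone generated by the degrees. A finitely generated graded domain has a polyhedral cone of degrees, so $\mathrm{Inv}(U,D)$ is not finitely generated. □

A *separating set* is a set of conserved polynomials that distinguishes any two points distinguished by some conserved polynomial. A finite one always exists [7].

**Corollary 1** *For the fixed matrix $U$, no algorithm does any of the following for every invertible diagonal rational matrix $D$:*

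1. *decide whether $\mathrm{Inv}(U,D)$ contains a non-constant polynomial;*
2. *decide whether $\mathrm{Inv}(U,D)$ is finitely generated;*
3. *compute a bound on the least degree of a non-constant element, valid whenever there is one;*
4. *compute a finite separating set.*

*Proof* Items 1 and 2 follow from Theorem 3 and Lemma 5. A bound as in 3 would reduce 1 to a system of linear equations. A separating set has a non-constant element exactly when the ring has one, so 4 would also decide 1. □

Two assignments are needed for item 1. A single invertible rational matrix has a non-constant conserved polynomial exactly when some non-empty product of its eigenvalues, with repetitions allowed, equals $1$. In one direction, take a product of linear eigenforms. In the other, pass to the semisimple part of the matrix. This condition is decidable by linear programming, because the lattice of multiplicative relations among the eigenvalues is computable [11].

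## 7 Conclusions

We have shown that the search for a conserved polynomial by templates of increasing degree has no complete stopping rule. This already holds for one unipotent and one diagonal assignment, in a fixed number of variables and without guards. Every stage of the search is a linear problem, so better solvers for the individual stages cannot remove the obstruction. Finite generation of invariant rings is undecidable for the same loops. Bigness is undecidable on a single smooth rational variety.

The results do not affect templates of fixed degree, or the computation of algebraic invariants for given initial states. They also say nothing about ampleness or about the canonical bundle. We have not tried to reduce the dimensions. It would be useful to know the smallest dimension in which these problems become undecidable, and whether the existence of a conserved polynomial is decidable when the assignments commute.
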